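# Selective sampling of random perceptrons on every pool in general position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study query filtering for perceptrons when nothing is assumed about the examples except general position. For every such pool of $n$ points in $R^d$, a committee algorithm identifies a uniformly random linearly separable labeling, with probability $1-\delta$, from $(d\ln n/\delta)^{O(1)}$ labels. For every input distribution with a density, it learns a perceptron whose boundary passes through $d$ random examples to error $\epsilon$, using a number of labels polynomial in $d$, $\log(1/\epsilon)$ and $1/\delta$. Both results follow from showing that the learner rarely runs out of informative queries too early. We also show that $\Omega(d^2/\delta)$ labels can be necessary.

**Keywords:** selective sampling, query by committee, Bayesian learning, hyperplane arrangements, random walks

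## 1. Introduction

A learner that pays only for labels would like to pick a few examples whose labels determine the rest. Freund, Seung, Shamir and Tishby (1997) proved that this is possible for perceptrons. When the prior and the input distribution are close to uniform, the Query by Committee algorithm (Seung, Opper & Sompolinsky, 1992) reaches error $\epsilon$ with $O(\log 1/\epsilon)$ labels. How much of this saving is due to the input distribution?

Later work has covered log-concave distributions (Balcan & Long, 2013). It has also covered smooth distributions, with constants that depend on the distribution and the target (Friedman, 2009), and distributions of full support, with no uniform bound on the number of unlabeled examples (Sharma, 2026). No assumption is needed if the learner may construct its own queries (Hopkins et al., 2020).

A learner that can only filter does face hard targets. For $n$ points on a circle, some labelings require all $n$ queries (Dasgupta, 2004). The same paper shows that averaging over the target does not help for general classes of small VC dimension. It also shows that greedy querying is nearly optimal on average, but this leaves open what the optimum is for perceptrons. For general priors the known rate is $o(1/\epsilon)$ (Yang, Hanneke & Carbonell, 2011).

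There is an old reason for hope. A random linearly separable labeling is determined by $O(d)$ of its examples on average (Cover, 1965). The difficulty is to find these examples. Following (Jamieson & Nowak, 2011), an expected cost of $\Theta(d\log n)$ queries is stated in (Kumar et al., 2020, Theorem 10). We show in Section 3 that this cannot hold with a constant independent of $d$. For fixed $d$ the natural tool is the zone theorem (Edelsbrunner, Seidel & Sharir, 1993), but we know of no version of it whose constant is polynomial in $d$.

In this paper we prove a bound that is polynomial in $d$ and $\log n$ for every pool in general position. Freund et al. suspected that version spaces with low information gain are rare, and suggested an analysis that allows them to occur with small probability. We give such an analysis for a learner that looks for an informative example in the whole pool. In place of volume inequalities, the proof uses a heavy-tailed random walk along the lines of the arrangement defined by the examples.

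Our bounds concern the number of labels. Like Freund et al., we assume noiseless labels and an oracle that samples from the posterior. Our committee has polynomially many members rather than two, and the exponents we obtain are very large absolute constants.

Section 2 defines the model, and Section 3 gives the lower bound. Section 4 describes the algorithm. Section 5 contains the main argument, which shows that the examples on the boundary of the target can be located with few labels. Section 6 derives the learning results, and Section 7 lists open problems.

## 2. Preliminaries

An example is a pair $(x,t)\in R^d\times R$. The concept $w\in R^d$ labels it 1 if $w\cdot x\ge t$, and 0 otherwise. We identify the example with the hyperplane $\{w:w\cdot x=t\}$.

A *pool* is a set of $n\ge\max(d,3)$ examples. It is in *general position* if any $d$ of its hyperplanes meet in exactly one point and no $d+1$ have a common point. The *labelings* of the pool are those produced by concepts. They correspond to the cells into which the hyperplanes divide $R^d$, and their number is
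$$\sum_{i\le d}\binom ni\le (n+1)^d. \tag{1}$$
Without general position, the sum is still an upper bound on the number of cells (Buck, 1943).

We consider two priors.

- The *uniform prior* on a pool makes all its labelings equally likely.
- Call an input distribution $\mathcal D$ *nondegenerate* if its finite samples are almost surely in general position. The *vertex prior* of $\mathcal D$ draws $d$ independent examples from $\mathcal D$ and takes $w$ to be their common point. These examples are not shown to the learner.

Under the vertex prior, passive learning needs $\Omega(1/\epsilon)$ labels. Even if $d-1$ of the examples are revealed, a uniformly random threshold on a line remains to be learned.

Perceptrons reduce to this model at the cost of one label. Write a perceptron on $R^d$ as the sign of $u\cdot(z,1)$, with $u\in R^{d+1}$. Ask for the label of one point $z_0$, and scale $u$ so that $u\cdot(z_0,1)=\pm1$ accordingly. Then $u$ ranges over a $d$-dimensional affine space, in which the other points are hyperplanes. These are in general position if any $d+1$ of the points are affinely independent, which holds almost surely for every distribution with a density. The uniform prior remains uniform. A randomly oriented boundary through $d$ random points becomes the vertex prior.

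The learner uses the oracles **Sample**, **Label** and **Gibbs** of (Freund et al., 1997). They return, respectively, a random example, the target's label for an example, and the label given by an independent draw from the posterior. The *version space* is the set of labelings consistent with the answers so far.

**Definition.** A set $V$ of labelings, of positive prior probability, is *$\theta$-flat* if every example in the pool has a label whose probability given $V$ is less than $\theta$.

In a flat version space, no available query has much expected information gain. Throughout, $0<\epsilon,\delta\le1/2$.

## 3. A simple learning problem

In the following problem the target may contain a short interval about which the other labels say nothing. The pool consists of the integers $z=1,\dots,n$, and $w$ labels $z$ by the sign of
$$z^d+w\cdot(1,z,\dots,z^{d-1}).$$
This pool is in general position, because a monic polynomial of degree $d$ is determined by $d$ roots and cannot have more.

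**THEOREM 1** *Let $d\ge2$ and $d^2\le Q\le n/8$. Under the uniform prior on this pool, an algorithm that makes at most $Q$ queries outputs a wrong labeling with probability at least $d^2/(512Q)$. An algorithm that is always correct makes at least $\frac{d^2}{512}\ln\frac{n}{8d^2}$ queries on average.*

**Proof:** We may assume that the algorithm is deterministic. For a set $S\subseteq\{1,\dots,n\}$ with $|S|\le d$, consider the polynomial $z^{d-|S|}\prod_{a\in S}(z-a-\frac12)$. These polynomials give distinct labelings, so by (1) they give all of them. Adding $a<a'$ to $S$ changes exactly the labels in $(a,a']$.

Let $\lambda=\lfloor n/(8Q)\rfloor$, and call two integers *close* if they differ by at most $\lambda$. A random set of size $d-2$ contains at most $d^2\lambda/n\le1/8$ close pairs on average. Hence at least half of these sets contain none. Fix such a set $S_0$, and run the algorithm on its labeling.

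Exclude $a$ if $a>n-\lambda$, if $(a,a+\lambda]$ contains a query, or if $a$ is within $2\lambda$ of $S_0$. This excludes at most $(1+Q+5d)\lambda\le n/2$ values. For each remaining $a$ and each $a'\in(a,a+\lambda]$, the set $S_0\cup\{a,a'\}$ produces the same answers as $S_0$. The output is correct for at most one of these sets, so it is wrong for at least $\lambda n/4$ of them.

Each of these sets has exactly one close pair, and therefore determines $S_0$. The probability of error is thus at least
$$\frac{\frac12\binom n{d-2}\lambda n/4}{2\binom nd}\ge\frac{\lambda d(d-1)}{16n}\ge\frac{d^2}{512Q}.$$
Summing over $Q$ gives the second claim. ∎

A polynomial dependence on $1/\delta$ is therefore unavoidable.

## 4. The large committee learning algorithm

The algorithm, which we call **LQBC**, lets a large committee vote on every example in the pool.

> **Input:** a pool of $n$ examples, a threshold $\theta$, and a reliability $\delta$.
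>
> **For** $i=1,2,\dots$
> 1. For each example in the pool, call **Gibbs** $k_i=\lceil 8\theta^{-2}\ln(4ni^2/\delta)\rceil$ times.
> 2. **If** on some example each label receives at least $\theta k_i/2$ votes, call **Label** on the first such example and update the version space.
> 3. **Else** stop, and output the version space.

*Figure 1.* Query by a large committee.

**LEMMA 1** *For any prior, with probability at least $1-2\delta$, **LQBC** makes at most $\frac4\theta\ln\frac{(n+1)^d}{\delta}$ queries and stops in a $\theta$-flat version space.*

**Proof:** By Hoeffding's inequality, all vote frequencies are within $\theta/4$ of the posterior probabilities, except with probability $\sum_i2ne^{-k_i\theta^2/8}\le\delta$. When they are, the final version space is $\theta$-flat, and each query multiplies the prior probability of the version space by at most $1-\theta/4$. By (1), the target's labeling has prior probability at least $\delta/(n+1)^d$, except with probability $\delta$. ∎

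We may draw in advance the votes for every possible history, independently of the target. **LQBC** then becomes a decision tree, and its final version spaces are disjoint. It remains to show that stopping in a flat version space usually means that learning is complete.

## 5. Locating the examples that pin the target

Fix $N\ge\max(d,3)$ hyperplanes in general position, indexed by $[N]=\{1,\dots,N\}$. Let $\Omega$ be the family of $d$-element subsets of $[N]$, and put
$$H=d\ln N\ge\ln|\Omega|.$$
Each $J\in\Omega$ defines a vertex $v_J$. We call the elements of $J$ its *pins*.

We attach a labeling $\sigma_J$ to each vertex by a standard device. Choose a point $o$ such that all coefficients in all the expansions $v_J-o=\sum_{h\in J}\lambda_hx_h$ are nonzero. For $h\notin J$, let $\sigma_J(h)$ be the label given by $v_J$. For $h\in J$, let $\sigma_J(h)=1$ exactly when $\lambda_h>0$. This is the labeling of a cell adjacent to $v_J$.

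The labels on $J$ define closed halfspaces, and every $w$ in their intersection satisfies $(w-v_J)\cdot(v_J-o)\ge0$. Hence, for any $B\supseteq J$, the vertex $v_J$ is the point nearest to $o$ in the closed polyhedron defined by the labels on $B$. In particular,
$$\text{if } J,J'\subseteq B\text{ and }\sigma_J=\sigma_{J'}\text{ on }B,\text{ then }J=J'. \tag{2}$$

**THEOREM 2** *There is an absolute constant $C_1\ge2$ with the following property. Let $1\le m\le N$ and $K=(H/\delta)^{C_1}$. There is a deterministic filter that reads a stream of $m$ indices, asks for the labels of at most $K$ of them, and outputs a set $B\subseteq[N]$ with $|B|\le KN/m$. If the indices are independent and uniform, and the labels are given by $\sigma_J$ for a uniform $J\in\Omega$, then $J\subseteq B$ with probability at least $1-\delta$.*

We first describe the idea. The filter keeps a list of candidate pins and shortens it in stages. To shorten the list, it starts a random walk from a posterior sample. It keeps a hyperplane if the walk has a fair chance of ending on either side of it. Few hyperplanes are kept, because the walk does not travel far.

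Two facts show that the pins are kept. First, there is only $H$ entropy, so a walk of about $T$ steps forgets its first step, up to a squared Hellinger distance of $H/T$. Second, a walk that starts a short way along a line from a typical pin ends on that side of the pin with probability much larger than $H/T$. Together they show that the walk from the posterior sample reaches both sides of the pin.

A *ray* $r$ consists of a set $J\in\Omega$, a pin $h\in J$, and a direction along the line in which the other $d-1$ pins meet. We write $J_0(r)=J$ and $h(r)=h$. We write $J_a(r)$ for the $a$th vertex along the line in that direction, if it exists, with negative $a$ counting backwards. Random rays are always uniform. We use three properties.

- **(R1)** For fixed $a$, moving the origin of a ray by $a$ vertices is an injective map on the rays for which it is defined. So is moving the origin and reversing the direction.
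- **(R2)** All the labelings $\sigma_{J_a(r)}$ with $a\ge1$ give $h(r)$ the same label $y(r)$. The reversed ray has the opposite label.
- **(R3)** The labelings of $J_0(r)$ and $J_k(r)$ can differ only on their $d+1$ pins and on the $k-1$ hyperplanes that cross the line between them.

One stage is described by a partition $\mathcal V$ of $\Omega$, a refinement $\mathcal W$ of $\mathcal V$, and a list $B(V)\subseteq[N]$ for each $V\in\mathcal V$. We write $B(J)$ for the list of the part that contains $J$. For $J,J'$ in the same part of $\mathcal V$, let $\mathrm{dist}(J,J')$ be the number of $h\in B(J)$ on which their labelings differ.

- The *spread* $R_0$ is the mean of $\mathrm{dist}(J,J')$, where $J$ is uniform and $J'$ is uniform in the part of $\mathcal W$ that contains $J$.
- The *cut rate* is the probability that $J_1(r)$ exists and is separated from $J_0(r)$ by $\mathcal V$.

Fix integers $s\ge1$ and $I\ge259$, and put $\ell_i=4^is$, $L=\ell_I$ and $T=2^{I+1}$. The walk moves from $J$ as follows.

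- With probability $1/2$ it *resamples*: it moves to a uniform element of the part of $\mathcal W$ that contains $J$.
- For each $i=0,\dots,I$, with probability $2^{-i-2}$ it *jumps at scale $i$*. It picks a uniform ray $r$ with origin $J$ and a uniform $k\in\{1,\dots,\ell_i\}$. It moves to $J_k(r)$ if that vertex exists and lies in the same part of $\mathcal V$.
- In all other cases it stays at $J$.

The transition matrix $M$ is symmetric. So if $(J,J')$ is one step from a uniform $J$, then for all functions $\psi$ and $f$,
$$E\big[(\psi(J)-\psi(J'))(f(J)-f(J'))\big]=2E\big[\psi(J)\,(f-Mf)(J)\big]. \tag{3}$$
Let $\nu_J$ be the final distribution of the walk from $J$ when it makes $k\ge0$ steps with probability $T^{-1}(1-1/T)^k$. For any $A\subseteq\Omega$, the function $f(J)=\nu_J(A)$ satisfies
$$f-Mf=\frac{1_A-f}{T-1}. \tag{4}$$

The first fact is a form of the entropy method for random walks (Kaimanovich & Vershik, 1983; Benjamini et al., 2015).

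**LEMMA 2** *For one step $(J,J')$ from a uniform $J$, we have $E\|\sqrt{\nu_J}-\sqrt{\nu_{J'}}\|_2^2\le H/T$.*

**Proof:** Fix $X\in\Omega$, and let $f(J)=\nu_J(X)$. This function is positive on the connected component of $X$ and zero elsewhere. Apply (3) and (4), with $\psi=\ln f$ on that component and $\psi=0$ elsewhere. Since $4(\sqrt u-\sqrt{u'})^2\le(u-u')(\ln u-\ln u')$ and $\ln f(X)\le0$, we get
$$4E\Big(\sqrt{f(J)}-\sqrt{f(J')}\Big)^2\le\frac2{T-1}E[-f(J)\ln f(J)].$$
Now sum over $X$. The entropy of $\nu_J$ is at most $H$, and $2(T-1)\ge T$. ∎

For the second fact, define
$$A_{h,y}=\{J: h\in B(J),\ \sigma_J(h)=y\},\qquad g_{h,y}(J)=T\nu_J(A_{h,y}),$$
and write $g_r=g_{h(r),y(r)}$. A ray is *regular* if $J_{-L}(r),\dots,J_L(r)$ all exist and lie in one part of $\mathcal V$. It is *active* if, in addition, $h(r)\in B(J_0(r))$. Let $\zeta$ be the probability that a ray is not regular.

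**LEMMA 3** *Let $r$ be a random ray and let $a$ be uniform in $\{1,\dots,s\}$. For every $\Lambda\ge1$,*
$$\Pr\big(r\text{ is active and }g_r(J_a(r))\le\Lambda\big)\le\Lambda^2\left(2^{19-I/257}+\frac{R_0+d+1+\zeta L}{s}\right).$$

The proof is in Appendix A. The two lemmas give one stage of the filter.

**LEMMA 4** *There is an absolute constant $C_2\ge1$ with the following property. Let $0<\eta\le1/2$ and $P=(H/\eta)^{C_2}$. Suppose that $d\le R\le N/P$, that the spread is at most $R$, and that the cut rate is at most $1/(PR)$. Then there are lists $B'(W)$ for $W\in\mathcal W$, each of size at most $PR$, such that*
$$\Pr\big(h(r)\in B(J_0(r))\setminus B'(J_0(r))\big)\le\eta.$$

**Proof:** Put $\Lambda=1000H/\eta$, $\alpha=\eta/(100\Lambda^2)$ and $s=\lceil3R/\alpha\rceil$. Let $I$ be the least integer with $2^{19-I/257}\le\alpha$. Then $T$ and $L/R$ are bounded by fixed powers of $H/\eta$. So we can choose $C_2$ such that
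$$\frac{6\cdot4^IL}{PR}\le\alpha,\qquad T^2(R+L+d)\le\frac{\eta PR}2. \tag{5}$$
Each line carries $N-d+1$ vertices. By (R1),
$$\zeta\le\frac{2L}{N-d+1}+\frac{2L}{PR}\le\frac{6L}{PR}.$$
Thus $\zeta\le\zeta L/s\le\alpha$, and the bound in Lemma 3 is at most $3\alpha\Lambda^2=0.03\eta$.

In each $W\in\mathcal W$ pick a uniform representative $J_W$. Let $B''(W)$ consist of those $h\in B(J_W)$ for which both labels have probability at least $1/T$ under $\nu_{J_W}$. Put $B'(W)=B''(W)$ if this set has at most $PR$ elements, and $B'(W)=\emptyset$ otherwise. Below, $W$ is the part that contains $J_0(r)$, so $J_W$ is uniform in $\Omega$.

If $X$ is drawn from $\nu_{J_W}$, then $|B''(W)|\le T\,E[\mathrm{dist}(J_W,X)\mid J_W]$. The walk makes fewer than $T$ steps on average. By (R3), the mean distance covered in a step is at most $R+L+d$. So by (5) and Markov's inequality, $|B''(W)|>PR$ with probability at most $\eta/2$.

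Let $a$ be uniform in $\{1,\dots,s\}$. Resampling has probability $1/2$, and a jump at scale 0 has probability $1/4$. By Lemma 2 and Markov's inequality, the probability that $r$ is active and that one of
$$\big\|\sqrt{\nu_{J_0(r)}}-\sqrt{\nu_{J_W}}\big\|_2,\qquad\big\|\sqrt{\nu_{J_0(r)}}-\sqrt{\nu_{J_a(r)}}\big\|_2$$
exceeds $\frac13\sqrt{\Lambda/T}$ is at most $9(2+4)H/\Lambda=0.054\eta$.

Suppose that $r$ is active, that neither norm exceeds this value, and that $g_r(J_a(r))>\Lambda$. The triangle inequality, restricted to $A_{h(r),y(r)}$, gives
$$\nu_{J_W}(A_{h(r),y(r)})\ge\frac{\Lambda}{9T}\ge\frac1T.$$
The reversed ray is also uniform and active, and the same argument applied to it handles the opposite label. When both arguments succeed, $h(r)\in B''(W)$.

The probability in the lemma, averaged over the representatives, is therefore at most $\zeta+2(0.03+0.054)\eta+\eta/2\le\eta$. Some choice of representatives attains this bound. ∎

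**Proof of Theorem 2:** Let $\eta=\delta/(6H)$, take $P$ from Lemma 4, and put $\rho=\lceil4dPH/\eta^2\rceil$. Cut the stream into as many complete blocks of lengths $m_j=\rho^j$, $j=1,2,\dots$, as it contains. There are at most $\ln N$ blocks. Put $R_j=NH/(\eta m_j)$, so that $d\le R_j\le N/P$.

Start with $\mathcal V_0=\{\Omega\}$ and the list $[N]$. In stage $j$ the filter queries every index of block $j$ that lies in its current list. Let $\mathcal V_j$ be the partition of $\Omega$ according to all the answers so far. The new lists come from Lemma 4, with $\mathcal V=\mathcal V_{j-1}$, $\mathcal W=\mathcal V_j$ and $R=R_j$. The hypotheses of that lemma depend only on the stream. If they fail, or if the answers fit no $\sigma_J$, the filter stops and outputs $\emptyset$. We check four conditions.

1. *The spread is at most $R_j$.* We use the information argument of (Haussler, Kearns & Schapire, 1994). Fix the earlier blocks. Let $p_h$ be the posterior probability that $h$ has label 1 after $k$ indices of block $j$. Define $e_k=N^{-1}E\sum_h2p_h(1-p_h)$, where the sum is over the current list. By concavity, $e_k$ does not increase with $k$. The binary entropy of $p$, in nats, is at least $2p(1-p)$. So the chain rule gives $\sum_{k<m_j}e_k\le H$. The expected spread is $Ne_{m_j}\le NH/m_j=\eta R_j$, and the condition fails with probability at most $\eta$.

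2. *The cut rate is at most $1/(PR_j)$.* By (R3), consecutive vertices can be separated by $\mathcal V_{j-1}$ only if an earlier block contains one of their $d+1$ pins. The earlier blocks have total length at most $2m_j/\rho$. So the expected cut rate is at most $4dm_j/(\rho N)\le\eta/(PR_j)$. This condition also fails with probability at most $\eta$.

3. *No pin leaves the list.* By Lemma 4, this fails in a given stage with probability at most $d\eta$.

4. *At most $2H\rho^2/\delta$ labels are requested.* The first stage requests $\rho$ labels. Stage $j>1$ requests at most $m_jPR_{j-1}/N\le\rho^2$ on average. So the limit is exceeded with probability at most $\delta/2$. The filter stops and outputs $\emptyset$ rather than exceed it.

The total probability of failure is at most $(d+2)\eta\ln N+\delta/2\le\delta$.

If the last block is block $j$, then $m<2\rho m_j$, and the final list has size at most $PR_j\le2\rho^2N/m$. If there is no complete block, then $m<\rho$, and $[N]$ satisfies the same bound. Finally, $2H\rho^2/\delta$ is bounded by a fixed power of $H/\delta$. ∎

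## 6. Learning problems that are solved with few labels by LQBC

**LQBC** does not run the filter of Theorem 2. It is enough that the filter exists, because of the following familiar argument (Hegedüs, 1995; Dasgupta, 2004).

**LEMMA 5** *Consider a decision tree that makes at most $K$ queries, and a family of disjoint $\theta$-flat sets. There is a set $\mathcal E$ of labelings, of prior probability at most $K\theta$, such that for each $V$ in the family all labelings in $V\setminus\mathcal E$ reach the same leaf.*

**Proof:** For each $V$, follow the path on which every answer is the more probable label given $V$. Put into $\mathcal E$ the labelings in $V$ that leave this path. Their probability given $V$ is at most $K\theta$. ∎

### 6.1. Arbitrary pools

**THEOREM 3** *There is an absolute constant $C$ such that the following holds for every pool of $n$ examples in general position in $R^d$, under the uniform prior, with $\theta=(\delta/(d\ln n))^{C}$.*

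- *Any family of disjoint $\theta$-flat sets, each containing at least two labelings, covers at most a fraction $\delta$ of all labelings.*
- *With probability at least $1-3\delta$, **LQBC** makes at most $(d\ln n/\delta)^{O(1)}$ queries and stops with the target's labeling as the only one in its version space.*

**Proof:** Apply Theorem 2 with $N=m=n$ and reliability $\delta'=\delta/5$. Let $K$ be the resulting bound, and choose $C$ so that $\theta\le\delta'/K$. We construct a tree of depth at most $2K$ and a set of *good* labelings, of probability at least $1-2\delta'$, that reach distinct leaves.

If $n\le2d/\delta'$, the tree queries the whole pool, and every labeling is good. Otherwise, fix a stream on which the filter succeeds for at least a fraction $1-\delta'$ of the sets $J$. The tree runs the filter and then queries all of $B$, which has at most $K$ elements. Call $\sigma_J$ good if $J\subseteq B$. By (2), good labelings reach distinct leaves.

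Also by (2), the labelings $\sigma_J$ are distinct. For $i<d$ we have $\binom ni\le\frac{d}{n-d+1}\binom n{i+1}$. So by (1), the fraction of labelings that are not of the form $\sigma_J$ is at most $d/(n-d+1)\le\delta'$. The good labelings therefore have the required probability.

By Lemma 5, each $V$ in the family contains at most one good labeling outside $\mathcal E$. A $\theta$-flat set with at least two labelings has more than $1/\theta$ of them, since two of its labelings differ on some example. Hence the family covers a fraction at most $2\delta'+2K\theta+\theta\le\delta$.

The second claim follows from Lemma 1, by applying the first claim to the final version spaces of **LQBC** that are flat and contain more than one labeling. ∎

Now draw the pool from any nondegenerate $\mathcal D$, with $n=O\big((d\ln\frac1\epsilon+\ln\frac1\delta)/\epsilon\big)$. With probability $1-\delta$, any two concepts that agree on the pool disagree with probability at most $\epsilon$. This is the $\epsilon$-net theorem of (Blumer et al., 1989), applied to symmetric differences. So, under the uniform prior on the pool, the usual number of calls to **Sample** suffices, and the number of calls to **Label** is polynomial in $d$, $\log(1/\epsilon)$ and $1/\delta$.

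### 6.2. Arbitrary input distributions

The uniform prior depends on the pool. We next treat a target that is chosen before any example is drawn.

**THEOREM 4** *There is an absolute constant $C$ such that the following holds for every nondegenerate $\mathcal D$, under its vertex prior. Let $\Gamma=\frac d\delta\ln\frac e\epsilon$. Run **LQBC** with $\theta=\Gamma^{-C}$ on a pool of $n=\lceil\Gamma^{Cd}/\epsilon\rceil$ examples from **Sample**. With probability at least $1-8\delta$, it makes at most $\Gamma^{O(1)}$ calls to **Label**, and the Gibbs rule of its final version space has error at most $\epsilon$.*

**Proof:** Put $N=(n+1)^{d+6}$ and $K=(d\ln N/\delta)^{C_1}$. For $C\ge2$ we have $\ln(n+1)\le C\Gamma^2$, and hence $K\le(7C\Gamma^4)^{C_1}$. Since $\Gamma\ge2$, a sufficiently large $C$ gives $2K/\delta\le\Gamma^C$. Then
$$K\theta\le\delta,\qquad \frac{(2K)^d}{n\epsilon}\le\delta. \tag{6}$$

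Draw $N$ independent examples from $\mathcal D$ and a stream of $n$ uniform indices. Condition on the indices being distinct, an event of probability at least $1/2$. The examples they select then form a pool with the correct distribution.

Let $p$ be the distribution of the labeling of this pool under the vertex prior. Let $\hat p$ be its distribution under $\sigma_J$, for a uniform $J\in\Omega$. We first bound the total variation distance $\Delta$ between them.

Let $\tilde p$ be defined like $\hat p$, but with $J$ avoiding the pool. Its distance from $\hat p$ is at most $nd/N$. Given the pool, each value $\tilde p(\sigma)$ is an average of indicators with mean $p(\sigma)$, and indicators that belong to disjoint sets $J$ are independent. So its variance is at most $p(\sigma)d^2/(N-n)$. By (1) and the Cauchy–Schwarz inequality,
$$E\Delta\le\frac{nd}N+\frac d2\sqrt{\frac{(n+1)^d}{N-n}}\le\delta. \tag{7}$$

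Fix the votes of **LQBC** in advance. Each final version space $V$ corresponds to an open polyhedron of concepts. Let $\mathrm{dis}(V)$ be the probability that a hyperplane drawn from $\mathcal D$ meets this polyhedron. The target and the posterior samples lie in the polyhedron almost surely, so the Gibbs error is at most $\mathrm{dis}(V)$.

By (1) in dimension $d-1$, a hyperplane outside the pool meets at most $(n+1)^{d-1}$ cells. Therefore $\sum_V\mathrm{dis}(V)\le(n+1)^{d-1}$. Call $V$ *bad* if it is $\theta$-flat and $\mathrm{dis}(V)>\epsilon$. There are at most $(n+1)^{d-1}/\epsilon$ bad version spaces. Let $U$ be their union.

Given the $N$ examples and the stream, the filter of Theorem 2 is a decision tree on the pool. Apply Lemma 5 to this tree and to the bad version spaces, with the prior $p$. By (6), $\hat p(\mathcal E)\le\delta+\Delta$.

For each bad $V$, all labelings in $V\setminus\mathcal E$ lead to the same list $B$. The fraction of sets $J$ contained in that list is at most $(|B|/N)^d\le(K/n)^d$. Hence
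$$p(U)\le\hat p(U)+\Delta\le\delta+2\Delta+\Pr_J(J\not\subseteq B)+\frac{(n+1)^{d-1}}\epsilon\Big(\frac Kn\Big)^d.$$
The last term is at most $\delta$, by (6). The third term has mean at most $2\delta$, by Theorem 2 and our conditioning. With (7), this gives $E\,p(U)\le6\delta$. Lemma 1 completes the proof. ∎

## 7. Summary

We have shown that, for a random perceptron, general position is enough to make filtering effective. On every such pool, all but a fraction $\delta$ of the labelings can be identified with a number of queries polynomial in $d$, $\log n$ and $1/\delta$. The corresponding statement holds for every nondegenerate input distribution under its vertex prior.

Several questions remain open. Our exponents are far from the lower bound of Theorem 1. We do not know whether two committee members suffice, or whether **Gibbs** can be implemented in polynomial time for these priors. The pool in Theorem 4 is nearly linear in $1/\epsilon$ but exponential in $d$. Finally, the proof uses general position to give every line the same number of vertices, so it does not cover the uniform prior on degenerate pools such as the Boolean cube.

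## Appendix A

### Proof of Lemma 3

We test (4) against a negative power of $g$, as in (Moser, 1961). The walk loses when it crosses the hyperplane, and it gains when it jumps farther from it. We show that the gain, summed over many scales, outweighs the loss. This step is related to fractional Hardy inequalities (Dyda, 2004), but we prove what we need directly.

Put $\gamma=1+1/257$ and $\tau=T/2=2^I$. Write $\bar u=\min(u,\tau)$, and define
$$\varphi(u)=\bar u^{-1-\gamma}-\tau^{-1-\gamma},\qquad F(u,u')=(u^{-1-\gamma}-u'^{\,-1-\gamma})(u'-u).$$
Both functions are nonnegative.

*Step 1: the basic inequality.* Fix $h$ and $y$, and write $A=A_{h,y}$ and $g=g_{h,y}$. We have $g\ge1$ on $A$, because the walk makes no steps with probability $1/T$. Let $\psi=\varphi(g)$ on $A$, and $\psi=0$ elsewhere.

Where $\psi>0$ we have $g<T/2$, so (4) gives $g-Mg\ge1/2$ there. By (3),
$$E\psi(J)\le E\big[(\psi(J)-\psi(J'))(g(J)-g(J'))\big].$$
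If $J,J'\in A$, the product on the right is at most $-F(\bar g(J),\bar g(J'))$. If $J\in A$ and $J'\notin A$, it is at most $\varphi(g(J))g(J)\le\bar g(J)^{-\gamma}$. The opposite case is symmetric. Summing over $h$ and $y$, we obtain
$$\mathrm{Source}+\mathrm{Gain}\le\mathrm{Loss}, \tag{A.1}$$
where
$$\begin{aligned}
\mathrm{Source}&=\sum_{h,y}E\big[1(J\in A)\,\varphi(g(J))\big],\\
\mathrm{Gain}&=\sum_{h,y}E\big[1(J,J'\in A)\,F(\bar g(J),\bar g(J'))\big],\\
\mathrm{Loss}&=2\sum_{h,y}E\big[1(J\in A,\ J'\notin A)\,\bar g(J)^{-\gamma}\big].
\end{aligned}$$

*Step 2: estimates along rays.* Let $U_0=\{1,\dots,s\}$, and let $U_i=\{\ell_{i-1}+1,\dots,\ell_i\}$ for $1\le i\le I$. Then $\frac34\ell_i\le|U_i|\le\ell_i$. For an active ray $r$, put $G_i=\bar g_r(J_{a_i}(r))$, where the $a_i\in U_i$ are independent and uniform. Write $E^*[\,\cdot\,]=E[1(r\text{ is active})\,\cdot\,]$, and define
$$Y_i=2^iE^*[G_i^{-\gamma}],\qquad Y=\sum_{i=0}^IY_i.$$

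For an active ray and $1\le a\le L$, property (R2) gives $J_a(r)\in A_{h(r),y(r)}$. Move the origin of the ray to $J_a(r)$. By (R1) this map is injective for each $a$. For a given image ray, different values of $a$ correspond to different hyperplanes $h(r)$. So no term is counted twice in the bound
$$\mathrm{Source}\ge\sum_{a=1}^LE^*\big[\varphi(g_r(J_a(r)))\big]\ge\frac{3s}4\sum_i4^iE^*[\varphi(G_i)]. \tag{A.2}$$

The same counting applies to forward jumps from $J_a(r)$ to $J_b(r)$, where $a\in U_i$, $b\in U_j$ and $i<j$. The length $b-a$ is chosen with probability at least $2^{-j-2}/\ell_j$. The jump is carried out because $r$ is regular. Since $|U_i||U_j|\ge\frac12\ell_i\ell_j$, we get
$$\mathrm{Gain}\ge\frac s8\sum_{i<j}4^i2^{-j}E^*[F(G_i,G_j)]. \tag{A.3}$$

In Loss, every value $\bar g(J)^{-\gamma}$ is at most 1. So resampling contributes at most $R_0$, and the pins of the two ends of a jump contribute at most $d+1$.

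By (R3), every other contribution comes from a hyperplane that is crossed at the $a$th vertex of a jump of length greater than $a$. Let $r$ be the ray that starts at this crossing and points back towards $J$. Then $J=J_a(r)$ and $(h,y)=(h(r),y(r))$. Moreover, if $r$ is regular then it is active.

For $a\in U_i$, a jump longer than $a$ has probability at most $2^{-i-1}$. By (R1), the irregular rays contribute at most $\zeta L$. The active rays contribute at most $2\sum_i\ell_i2^{-i-1}E^*[G_i^{-\gamma}]=sY$. Thus
$$\mathrm{Loss}\le sY+R_0+d+1+\zeta L. \tag{A.4}$$

*Step 3: the gain exceeds the loss.* For $\xi\ge4$ and $u,u'>0$,
$$F(u,u')\ge\frac\xi2\big(u^{-\gamma}-\xi^\gamma u'^{\,-\gamma}\big). \tag{A.5}$$
Indeed, if $u'<\xi u$, the right side is negative. Otherwise, $F(u,u')\ge(1-\xi^{-2})(\xi-1)u^{-\gamma}\ge\frac\xi2u^{-\gamma}$.

In (A.3), keep only the pairs $j=i+k$ with $4\le k\le259$. Apply (A.5) with $\xi=2^{k-2}$. Since $\xi^{\gamma-1}\le2$, each such pair contributes at least $\frac s{64}(Y_i-\frac12Y_{i+k})$.

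Let $Y_{\rm top}=\sum_{i>I-259}Y_i$. For each of the 256 values of $k$,
$$\sum_{i\le I-k}\Big(Y_i-\frac12Y_{i+k}\Big)\ge\frac Y2-Y_{\rm top}.$$
Hence $\mathrm{Gain}\ge s(2Y-4Y_{\rm top})$. Together with (A.1), (A.2) and (A.4), this gives
$$Y\le4Y_{\rm top}-\frac34\sum_i4^iE^*[\varphi(G_i)]+\frac{R_0+d+1+\zeta L}s. \tag{A.6}$$

*Step 4: the top scales.* If $G_i\le2^i/8$, then $G_i\le\tau/8$, and so $\varphi(G_i)\ge\frac{63}{64}G_i^{-1-\gamma}$. In this case
$$4\cdot2^iG_i^{-\gamma}\le\frac34\,4^i\varphi(G_i).$$
If instead $G_i>2^i/8$ and $i>I-259$, then
$$4\cdot2^iG_i^{-\gamma}\le4\cdot8^\gamma\,2^{-i/257}\le2^{10-I/257}.$$
Summing over the 259 top scales, the first two terms on the right of (A.6) total at most $2^{19-I/257}$. Therefore
$$E^*[G_0^{-\gamma}]=Y_0\le Y\le2^{19-I/257}+\frac{R_0+d+1+\zeta L}s.$$
Finally, $g_r(J_{a_0}(r))\le\Lambda$ implies $G_0^{-\gamma}\ge\Lambda^{-2}$. Markov's inequality proves the lemma. ∎
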